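\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\MM}{\mathcal{M}}
\newcommand{\TT}{\mathcal{T}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\QQ}{\mathcal{Q}}
\newcommand{\pa}{\operatorname{pa}}

\title[Equivalence of Context-Specific Causal Models]{Equivalence of Context-Specific Causal Models under Arbitrary Interventions and Mechanisms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We determine all causal models with variation independent mechanisms that are equivalent to a given interventional CStree. The equivalence theorem of Duarte and Solus compares two CStrees and restricts their intervention targets. Here the targets are arbitrary, and the competing model may use any families of conditional distributions, blocks of variables with hidden confounding or feedback, or entirely different variables. For competitors on the given variables, we obtain a necessary and sufficient graphical criterion that can be checked in polynomial time. For competitors on arbitrary variables, we show that every equivalent model arises from the tree by two elementary moves, followed by a grouping of mechanisms. The second result also holds for labeled DAGs and stratified staged trees. The larger class of competitors matters: a variable can be last in every equivalent CStree and first in another equivalent causal model.
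\end{abstract}

\maketitle

\section{Introduction}

We ask which causal explanations remain possible once a context-specific model for the observational and interventional distributions of categorical variables $X_1,\ldots,X_p$ is known. The classical answer concerns directed acyclic graphs (DAGs), whose models consist of the distributions
\begin{equation}\label{eq:dag}
P(x)=\prod_{v=1}^p P(x_v\mid x_{\pa(v)}).
\end{equation}
Two DAGs have the same model exactly when they have the same skeleton and v-structures \cite{VP}. This criterion was extended to perfect interventions in \cite{HB} and to general interventions in \cite{YKU}.

Duarte and Solus \cite{DS} introduced \emph{CStrees}, in which the parent sets in \eqref{eq:dag} may depend on the outcome $x$. Their main theorem compares two interventional CStrees through the skeletons and v-structures of their minimal context graphs. It assumes that an observational regime is present and that the intervention targets satisfy a condition called CS-completeness.

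Each of these theorems compares a model with competitors from its own family. The usual requirement on a causal factorization is weaker: its factors, or \emph{mechanisms}, should be changeable one at a time \cite{PJS}. A competitor can meet this requirement without being a CStree, and it can then contradict a conclusion shared by all equivalent CStrees.

\begin{example}\label{ex:cube}
Let $X_1,X_2,X_3$ be binary, with an unrestricted joint distribution. Let $Z$ be the cell containing $(X_1,X_2,X_3)$ in the partition
\[
000,\qquad 111,\qquad 10{*},\qquad {*}10,\qquad 0{*}1,
\]
where $*$ marks a free coordinate. Suppose that $X_4$ depends on the other variables only through $Z$. This is a CStree model, and we will see that every CStree representing it puts $X_4$ last. However, the same model consists of all products
\begin{equation}\label{eq:cube}
P(x_4)\,P(z\mid x_4)\,P(x_1,x_2,x_3\mid z),
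\end{equation}
with the three factors varying freely. In this explanation $X_4$ comes first.
\end{example}

In this paper we characterize equivalence against all such competitors, with no assumption on the targets and no need for an observational regime. Theorem~\ref{thm:graph} treats competitors that arrange the given variables in ordered blocks, with an arbitrary family of mechanisms for each block. It gives a graphical criterion and a polynomial-time test. Theorem~\ref{thm:moves} treats competitors whose variables are arbitrary functions of the outcome. It shows that the mechanisms of any equivalent competitor are themselves staged tree models, and it generates all such competitors by two moves. Proofs are in the appendices.

\section{Related Work}

CStrees are a subfamily of the labeled DAGs (LDAGs) of Pensar, Nyman, Koski and Corander \cite{PNKC}, which in turn are staged trees \cite{SA}. The idea of attaching one DAG to each complete outcome comes from \cite{PNKC}, where these DAGs are used to compare two LDAGs. For two observational CStrees, our criterion reduces to the same comparison. We use these DAGs instead of the minimal context graphs of \cite{DS}, for the reason given in Remark~\ref{rem:minimal}.

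G\"orgen and Smith \cite{GS} introduced the swap and resize operators to pass between statistically equivalent staged trees. The moves in Section~\ref{sec:change} are elementary versions of their operators. Leonelli and Varando \cite{LV} give a graphical description of part of the equivalence class of a staged tree. In these works both models are assumed to be staged trees. In Theorem~\ref{thm:moves}, the tree structure of the second model is a conclusion.

Our basic tool is the notion of a \emph{cut}, due to Barndorff-Nielsen \cite{BN}, which also underlies exogeneity in econometrics \cite{EHR}. Cuts are closely related to collapsibility, studied for undirected graphical models by Frydenberg \cite{F}. For a single DAG without interventions, collapsibility is described by successive removal of vertices in \cite{KK,XG}. Those results are the closest predecessors of Theorem~\ref{thm:graph}. Their description does not carry over to CStrees: in Example~\ref{ex:cube}, $X_4$ is a cut, but no other variable can be moved to the last position. Our elimination step adapts node removal by arc reversal \cite{Sh}. Lemma~\ref{lem:meet} uses alternating conditional expectations, as Burkholder \cite{B} did for intersections of sufficient $\sigma$-fields.

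\section{Causal Models}\label{sec:models}

Let $V=\{1,\ldots,p\}$, and let $X_v$ have a finite state space $\mathcal X_v$ with at least two elements. Data come from regimes $0,\ldots,K$. We put $\Omega=\{0,\ldots,K\}\times\prod_v\mathcal X_v$ and write $x_0$ for the regime of $x\in\Omega$. A \emph{law} is a positive function $P$ on $\Omega$ that sums to one in each regime. For $A\subseteq V$ we write $[x_A]=\{y\in\Omega:y_A=x_A\}$.

\subsection{Interventional CStrees}

\begin{definition}
An \emph{interventional CStree} $\TT$ consists of a total order on $V$ and, for each $v\in V$, a partition of $\Omega$ into \emph{stages}. The stage of $v$ containing $x$ has the form
\[
S_v(x)=\{y\in\Omega: y_0\in R_v(x)\}\cap[x_{\pa_x(v)}],
\]
where $R_v(x)$ is a set of regimes and $\pa_x(v)$ is a set of predecessors of $v$. The \emph{local DAG} $\GG_x$ has the parent sets $\pa_x(v)$. The model $\MM(\TT)$ consists of the laws
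\begin{equation}\label{eq:cstree}
P(x)=\prod_{v\in V}\theta_{v,S_v(x)}(x_v),
\end{equation}
where each $\theta_{v,S}$ is an arbitrary positive distribution on $\mathcal X_v$.
\end{definition}

The \emph{history} of $v$ consists of the regime and the values of the predecessors of $v$. A law belongs to $\MM(\TT)$ exactly when, for every $v$, the conditional distribution of $X_v$ given its history is constant on each stage of $v$.

This definition includes the models of \cite{DS} with arbitrary targets $I_0,\ldots,I_K$. An observational stage $S$ gives the stage $\{k:S\notin I_k\}\times S$, if this is nonempty, and a stage $\{k\}\times S$ for each $k$ with $S\in I_k$. It also includes stochastic interventions that remove or add parents.

\subsection{Modular models and cuts}

We identify a function on $\Omega$ with the partition into its level sets. From now on, the partitions denoted by Greek letters refine the partition $\tau_0$ into regimes. We write $\rho\le\tau$ if $\tau$ refines $\rho$, and $\rho\wedge\tau$ for the finest common coarsening. Let $P_\tau(x)$ be the mass of the cell of $\tau$ containing $x$, and let $P_{\tau|\rho}=P_\tau/P_\rho$ for $\rho\le\tau$. A \emph{kernel} from $\rho$ to $\tau$ is a function of the form $P_{\tau|\rho}$ for some law $P$.

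\begin{definition}
A \emph{modular model} consists of partitions $\tau_0\le\tau_1\le\cdots\le\tau_m$, where $\tau_m$ is the partition into points, and nonempty sets $\QQ_j$ of kernels from $\tau_{j-1}$ to $\tau_j$. Its laws are the products $q_1\cdots q_m$ with $q_j\in\QQ_j$. Two models are \emph{equivalent} if they have the same laws.
\end{definition}

For $W\subseteq V$, let $\tau_W$ be the partition by $(x_0,x_W)$, and write $P_W$ for $P_{\tau_W}$. A modular model is \emph{block-recursive} if $\tau_j=\tau_{B_1\cup\cdots\cup B_j}$ for an ordered partition $(B_1,\ldots,B_m)$ of $V$. Nothing is assumed about the sets $\QQ_j$. They may come from parametric families, or from hidden variables or feedback within a block, and they may tie the regimes together in any way.

A partition $\tau$ is a \emph{cut} of a set of laws $\MM$ if
\[
P\,Q_\tau/P_\tau\in\MM\qquad\text{for all }P,Q\in\MM.
\]
Thus the marginal of one member can be combined with the conditional of another. We call $W\subseteq V$ a cut if $\tau_W$ is one.

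\begin{lemma}\label{lem:chain}
Let $\MM$ be a nonempty set of laws. A modular model has $\MM$ as its set of laws if and only if, for every $j$, the partition $\tau_j$ is a cut of $\MM$ and $\QQ_j=\{P_{\tau_j|\tau_{j-1}}:P\in\MM\}$.
\end{lemma}

Finding all equivalent modular models therefore amounts to finding all cuts. We will use the following closure property.

\begin{lemma}\label{lem:meet}
If $\MM$ is closed in the set of laws, and $\alpha$ and $\tau$ are cuts of $\MM$, then so is $\alpha\wedge\tau$.
\end{lemma}

\section{Equivalence on the Given Variables}\label{sec:given}

\subsection{A graphical criterion}

A \emph{trek} between $a$ and $b$ is a pair of directed paths from a common vertex, its \emph{top}, to $a$ and to $b$. The paths may overlap or have length zero. Every vertex counts as its own ancestor.

\begin{definition}
A set $W\subseteq V$ is \emph{unobstructed at $x$} if the following hold in $\GG_x$.
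\begin{enumerate}
\item[(G1)] Two distinct vertices of $W$ are adjacent whenever they are joined by a trek containing no other vertex of $W$.
\item[(G2)] If $d\notin W$, $d\to c$, and $c$ is an ancestor of a vertex of $W$, then $R_d(x)=R_c(x)$ and $d$ is adjacent to every other parent of $c$.
\end{enumerate}
\end{definition}

\begin{theorem}\label{thm:graph}
Let $\TT$ be an interventional CStree. A set $W\subseteq V$ is a cut of $\MM(\TT)$ if and only if it is unobstructed at every $x\in\Omega$.

Consequently, there is a block-recursive model with blocks $(B_1,\ldots,B_m)$ equivalent to $\TT$ if and only if each $B_1\cup\cdots\cup B_j$ is unobstructed at every $x$. That model is then unique. The condition can be decided in time polynomial in the size of the list of stages of $\TT$.
\end{theorem}

Here a stage is listed by its regime set and its fixed coordinates, so $\Omega$ may be exponentially larger than the input.

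\begin{example}
In Example~\ref{ex:cube} there is one regime, and the vertices $1,2,3$ are pairwise adjacent in every local DAG. Hence $\{4\}$ is unobstructed everywhere. For each $i\le3$, some cell fixes coordinate $i$ and leaves another coordinate $j$ free. On that cell, $j$ and $4$ are nonadjacent and joined by a trek through $i$. So $V\setminus\{i\}$ is not a cut, and every equivalent CStree ends with $X_4$.
\end{example}

The theorem identifies the causal conclusions that hold in every block-recursive competitor.

\begin{corollary}\label{cor:hull}
Every $A\subseteq V$ lies in a unique smallest cut $\operatorname{cl}(A)\subseteq V$ of $\MM(\TT)$, which can be computed in polynomial time. We have $a\in\operatorname{cl}(\{b\})$ if and only if the block of $a$ is no later than the block of $b$ in every block-recursive model equivalent to $\TT$.
\end{corollary}

\begin{example}
The first CStree fitted to the protein data in \cite[Section~5]{DS} has the variables pCAMKII, pS6, pPKCG and NR1, which we number $1,2,3,4$. The vertices $1$ and $2$ are never adjacent. When $X_1$ is low, the local DAG has the v-structure $1\to3\leftarrow2$. When $X_1$ and $X_3$ are high, it has the v-structures $1\to4\leftarrow2$ and $3\to4\leftarrow2$. It follows that the cuts are
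\[
\emptyset,\quad\{1\},\quad\{2\},\quad\{1,2\},\quad\{1,2,3\},\quad V.
\]
For this fitted model, no equivalent block-recursive model reverses a precedence shared by the equivalent CStrees.
\end{example}

\subsection{Models with one variable per block}

For a total order $\pi$ on $V$, let $\GG_x^\pi$ be the DAG obtained by directing the skeleton of $\GG_x$ along $\pi$.

\begin{corollary}\label{cor:order}
The following are equivalent.
\begin{enumerate}
\item Some block-recursive model with singleton blocks in the order $\pi$ is equivalent to $\TT$.
\item For every $x$, the DAG $\GG_x^\pi$ has the same v-structures as $\GG_x$ and contains every arrow $u\to v$ of $\GG_x$ with $R_u(x)\ne R_v(x)$.
\end{enumerate}
In that case the model in \textup{(1)} is the interventional CStree with order $\pi$, local DAGs $\GG_x^\pi$ and regime sets $R_v(x)$.
\end{corollary}

This special case settles the problem considered in \cite{DS} for arbitrary targets. It also shows that a competitor with singleton blocks is automatically a CStree.

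\begin{remark}\label{rem:minimal}
Minimal context graphs cannot replace the local DAGs in Corollary~\ref{cor:order}. Take four binary variables, one regime and the order $1234$. Let $2$ and $3$ have the parent set $\{1\}$. Let $4$ have the parent set $\{1,3\}$ when $x_1=0$, and $\{1,2\}$ when $x_1=1$. By Corollary~\ref{cor:order}, there is an equivalent CStree with order $1243$.

The graph assigned to the empty context in \cite{DS} is the minimal I-MAP for the given order. For the first tree it has the v-structure $2\to4\leftarrow3$, which is impossible in the order $1243$. Thus the ``only if'' direction of the equivalence criterion, as stated in the arXiv version of \cite{DS}, fails for this pair. Our proofs do not use that criterion.
\end{remark}

\section{Equivalence under a Change of Variables}\label{sec:change}

We now allow the competitor to use any chain of partitions. In this section $\Omega$ may be any finite set with a partition $\tau_0$ into regimes.

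\subsection{Stage sequences}

A \emph{die} $\delta=(S;F_1,\ldots,F_r)$ is an event $S\subseteq\Omega$ with an unordered partition into $r\ge2$ nonempty \emph{faces}. It is a \emph{coin} if $r=2$. The die \emph{extends} a partition $\alpha$ if $S$ is a union of cells of $\alpha$ and each of these cells meets every face. Splitting these cells by the faces gives a partition $\alpha\delta$. The \emph{kernels of $\delta$} are the functions equal to $\theta_i$ on $F_i$ and to $1$ outside $S$, where $\theta$ is any positive probability vector.

\begin{definition}
A \emph{stage sequence} is a list of dice $\Delta=(\delta_1,\ldots,\delta_n)$ with \emph{levels} $\alpha_0=\tau_0$ and $\alpha_j=\alpha_{j-1}\delta_j$, such that $\delta_j$ extends $\alpha_{j-1}$ and $\alpha_n$ is the partition into points. The levels and the kernels of the dice form a modular model, whose set of laws is denoted by $\MM(\Delta)$.
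\end{definition}

An interventional CStree becomes a stage sequence when we list its stages in causal order and split each stage of $v$ by the value of $X_v$. The same construction works when the stages of $v$ are arbitrary sets of histories. It therefore covers LDAGs and stratified staged trees, with or without interventions.

\subsection{Model equivalence}

We use two moves.
\begin{enumerate}
\item A \emph{swap} exchanges $\delta_j$ and $\delta_{j+1}$, provided that the event of $\delta_{j+1}$ is a union of cells of $\alpha_{j-1}$.
\item A \emph{resize} replaces consecutive dice $(S;F_1,\ldots,F_r)$ and $(F_1;H_1,\ldots,H_s)$ by the die $(S;H_1,\ldots,H_s,F_2,\ldots,F_r)$, or does the reverse.
\end{enumerate}
Both moves produce stage sequences. For a swap, this is because a cell of $\alpha_{j-1}$ lying in both events meets the intersection of any face of $\delta_j$ with any face of $\delta_{j+1}$. Both moves preserve the set of laws, since a swap reorders two factors and a resize applies the chain rule. We can also \emph{group} a run of consecutive dice into one mechanism, whose kernels are the products of their kernels.

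\begin{theorem}\label{thm:moves}
A modular model is equivalent to a stage sequence $\Delta$ if and only if it is obtained from $\Delta$ by finitely many swaps and resizes, followed by grouping runs of consecutive dice.
\end{theorem}

For instance, \eqref{eq:cube} groups a die for $X_4$, then one five-sided die for each value of $X_4$, and then one coin for each of the cells $10{*}$, ${*}10$ and $0{*}1$.

Splitting all dice into coins gives an analogue of the Jordan--H\"older theorem. If the dice of $\Delta$ have $r_1,\ldots,r_n$ faces, then every equivalent modular model can be refined into exactly $\sum_j(r_j-1)$ coins, because both moves preserve this sum.

\section{Discussion}

We have described every modular model equivalent to an interventional CStree: by a graphical criterion when the variables are given, and by elementary moves when they are not. Corollary~\ref{cor:hull} can be applied to a fitted tree to see which of its orientations depend on the choice of CStrees as the model family.

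The results concern equality of sets of positive laws, and the competitor's mechanisms must vary independently. Hidden confounders shared by different blocks can violate this, and such models are not covered. Theorem~\ref{thm:moves} also does not extend to trees that use a stage twice along one path. For two independent tosses of the same coin, the number of heads is a cut, but the conditional distribution given it is a single nondegenerate kernel with no free parameter. Describing the cuts of such trees is a natural next problem.

\appendix

\section{Proofs for Section~\ref{sec:models}}

Neither proof uses the product structure of $\Omega$.

\begin{proof}[Proof of Lemma~\ref{lem:chain}]
If $P=q_1\cdots q_m$, then $P_{\tau_j}=q_1\cdots q_j$ and $q_j=P_{\tau_j|\tau_{j-1}}$. Replacing $P_{\tau_j}$ by $Q_{\tau_j}$ replaces the first $j$ factors, so the conditions are necessary.

Conversely, assume the conditions. Every member of $\MM$ is the product of its own kernels. Given $P^1,\ldots,P^m\in\MM$, start with $P^m$ and, for $j=m-1,\ldots,1$, replace the current $\tau_j$-marginal by $P^j_{\tau_j}$. Each step stays in $\MM$, and the result is $\prod_jP^j_{\tau_j|\tau_{j-1}}$.
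\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:meet}]
Fix $P,Q\in\MM$. Let $E_\tau$ be the orthogonal projection of $L^2(P)$ onto the functions constant on the cells of $\tau$, so that $E_\tau f=(fP)_\tau/P_\tau$. By the cut property, the set $\{f:fP\in\MM\}$ is invariant under $E_\alpha$ and $E_\tau$. It contains $Q/P$.

The powers of a product of two orthogonal projections converge to the projection onto the intersection of their ranges \cite{vN}. Hence $(E_\alpha E_\tau)^n(Q/P)$ converges to $Q_{\alpha\wedge\tau}/P_{\alpha\wedge\tau}$. The product of this limit with $P$ is a law, and it lies in $\MM$ because $\MM$ is closed.
\end{proof}

\section{Proofs for Section~\ref{sec:given}}

Throughout this appendix $D=V\setminus W$.

\subsection{Cuts are unobstructed}

\begin{lemma}\label{lem:necessary}
A cut $W$ of $\MM(\TT)$ is unobstructed at every $x$.
\end{lemma}

\begin{proof}
The closure $\overline\MM$ of $\MM(\TT)$ consists of the products \eqref{eq:cstree} with nonnegative parameters. Suppose that $P,Q\in\overline\MM$ and that $P_W>0$ wherever $Q_W>0$. Define $Q*P=PQ_W/P_W$, with value zero where $Q_W=0$. Then $Q*P\in\overline\MM$. Indeed, if $P^n\to P$ and $Q^n\to Q$ with $P^n,Q^n\in\MM(\TT)$, then $Q^n*P^n\to Q*P$. Where $Q_W=0$, this follows from $Q^n*P^n\le Q^n_W$.

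Fix $x$, put $k=x_0$, and take all graphical terms and regime sets at $x$. We use members of $\overline\MM$ in which each $X_u$ takes only the value $x_u$ and one other fixed value. Let $Y_u$ be the indicator of $X_u=x_u$. Say that $u$ has \emph{type} $(s,t)$ if $Y_u=1$ has probability $s$ on the stage $S_u(x)$ and probability $t$ on every other stage. Variables whose type is not specified have type $(1,1)$, and we call them \emph{frozen}. We use the following fact about any member of $\overline\MM$.

\smallskip
\noindent(F) If $Y_u=1$ almost surely for every parent $u$ of $b$, then in each regime of $R_b$ the variable $X_b$ is independent of its predecessors and has distribution $\theta_{b,S_b(x)}$.
\smallskip

\emph{Failure of (G1).} Suppose that nonadjacent $a<b$ in $W$ are joined by a trek with no other vertex in $W$. Define $Q$ by giving the top type $(\frac12,\frac12)$ and the other vertices of the trek type $(1,0)$. In regime $k$, induction along the order shows that all indicators on the trek equal that of the top. Define $P$ by giving $a$ and $b$ type $(\frac12,\frac12)$. Under $Q*P$ in regime $k$, the indicators $Y_a=Y_b$ are nonconstant and all others equal one. This contradicts (F).

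\emph{Failure of (G2).} Take a directed path $d\to c=c_1\to\cdots\to c_m=w$ whose only vertex in $W$ is $w$. In the laws $P$ below, $c_1,\ldots,c_{m-1}$ have type $(1,0)$ and $w$ has type $(\frac23,\frac13)$.

Suppose first that $c$ has a parent $a\ne d$ not adjacent to $d$. Complete the definition of $P$ by giving $a$ and $d$ type $(\frac12,\frac12)$. In regime $k$, the history of $w$ lies in $S_w(x)$ exactly when $Y_aY_d=1$. Define $Q$ by giving $a$ type $(\frac12,\frac12)$, and put $L=Q*P$. Whether or not $a\in W$, in regime $k$ we have
\[
L(Y_d=1\mid Y_a=j)=P(Y_d=1\mid Y_a=j,\,Y_w=1)=
\begin{cases}1/2,&j=0,\\ 2/3,&j=1.\end{cases}
\]
All parents of the later of $a$ and $d$ are frozen, so this contradicts (F).

Suppose next that $R_d\ne R_c$. By passing to the last arrow of the path whose ends have different regime sets, we may assume that $R_{c_1}=\cdots=R_{c_m}$. Complete the definition of $P$ by giving $d$ type $(\frac12,\frac14)$.

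If there is a regime $k'\in R_d\setminus R_w$, let $Q$ have all variables frozen. Then $Q*P$ is $P$ conditioned on $Y_w=1$. It gives $Y_d=1$ probability $\frac23$ in regime $k$ and $\frac12$ in regime $k'$, contradicting (F) for $d$.

Otherwise there is a regime $k'\in R_w\setminus R_d$. Then $P(Y_w=1)$ equals $\frac12$ in regime $k$ and $\frac5{12}$ in regime $k'$. Define $Q$ by giving $w$ type $(\frac12,\frac12)$. Under $P*Q$ these two probabilities are retained and all other indicators equal one. This contradicts (F) for $w$.
\end{proof}

\subsection{Eliminating a variable}

Suppose that $D\ne\emptyset$, and let $v$ be its last element. All later variables lie in $W$. We call $v$ \emph{eliminable} if the following hold for every $x$ and every child $c$ of $v$ in $\GG_x$.
\begin{enumerate}
\item[(E1)] $R_c(x)=R_v(x)$.
\item[(E2)] Every parent of $c$ other than $v$ is adjacent to $v$.
\item[(E3)] Every neighbor of $v$ in $W\setminus\{c\}$ is adjacent to $c$.
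\item[(E4)] If $a\in D$ is a parent of $v$ not adjacent to $c$, then $a$ has no child later than $c$.
\end{enumerate}
Let $v$ be eliminable, with children $c_1<\cdots<c_m$ at $x$. By (E2) and (E3),
\begin{equation}\label{eq:parents}
\pa_x(c_i)\subseteq\pa_x(v)\cup\{v,c_1,\ldots,c_{i-1}\},
\end{equation}
and the two sides differ only by parents of $v$ that lie in $D$. Define
\begin{gather*}
S^-_{c_i}(x)=S_v(x)\cap[x_{\{c_1,\ldots,c_{i-1}\}}],\qquad
S^+_{c_i}(x)=S^-_{c_i}(x)\cap[x_v],\\
S^*(x)=S_v(x)\cap[x_{\{c_1,\ldots,c_m\}}].
\end{gather*}
For every $u$ that is not a child of $v$ at $x$, put $S^\pm_u(x)=S_u(x)$.

\begin{lemma}\label{lem:trees}
Let $v$ be eliminable. The sets $S^+_u(x)$ are the stages of a CStree $\TT^+$ on $V$. The sets $S^-_u(x)$ with $u\ne v$ are the stages of a CStree $\TT^-$ on $V\setminus\{v\}$. Appending $v$ to $\TT^-$ with the stages $S^*(x)$ gives a CStree $\TT^*$, and
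\[
\MM(\TT)\subseteq\MM(\TT^+)=\MM(\TT^*).
\]
\end{lemma}

\begin{proof}
A stage that does not fix coordinate $v$ is closed under changing that coordinate. Hence the children of $v$, and the stages of its nonchildren, do not depend on $x_v$.

We claim that if $y\in S^-_{c_i}(x)$, then the first $i$ children of $v$ at $y$ are $c_1,\ldots,c_i$. We may assume that $y_v=x_v$. By (E1) and \eqref{eq:parents}, we have $y\in S_{c_j}(x)$ for $j\le i$, so these vertices are children at $y$. By (E3), any child at $y$ that precedes $c_i$ belongs to $\pa_y(c_i)=\pa_x(c_i)$. By \eqref{eq:parents} it is one of $c_1,\ldots,c_{i-1}$. This proves the claim.

If $y\in S^*(x)$, then the children at $y$ are exactly $c_1,\ldots,c_m$. For if there were a next child $c$ at $y$, then $x\in S^-_c(y)$, and the claim would make $c$ a child at $x$. Thus each of the sets $S^\pm_u(x)$ and $S^*(x)$ is unchanged when $x$ is replaced by one of its points. They therefore form partitions and define the three trees. The stages of $\TT^+$ refine those of $\TT$, which gives the inclusion.

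Now fix a stage $S$ of $v$. By the last two paragraphs, the next child of $v$, or its absence, is determined by $S$ and the values of the earlier children. So reading the children in turn is a decision tree on $S$ with leaves $S^*(x)$. The tree $\TT^+$ reads $X_v$ before this decision tree, and $\TT^*$ reads it afterwards. In either case every internal node has its own stage, contained in $S$. The corresponding factors thus multiply to an arbitrary positive probability vector on the sets $S^*(x)\cap[x_v]$ with $x\in S$, separately for each $S$. All other factors are the same in the two trees. Hence $\MM(\TT^+)=\MM(\TT^*)$.
\end{proof}

\begin{lemma}\label{lem:lift}
If $v$ is eliminable and $W$ is a cut of $\MM(\TT^-)$, then $W$ is a cut of $\MM(\TT)$.
\end{lemma}

\begin{proof}
Let $P,Q\in\MM(\TT)$, let $\theta$ denote the parameters of $P$, and put $h=Q_W/P_W$ and $L=hP$. By Lemma~\ref{lem:trees}, the marginals of $P$ and $Q$ on $V\setminus\{v\}$ lie in $\MM(\TT^-)$. So $hP_{V\setminus\{v\}}\in\MM(\TT^-)$. The conditional distribution of $X_v$ given all other coordinates is the same under $L$ and $P$. Therefore $L\in\MM(\TT^*)=\MM(\TT^+)$.

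It remains to consider a stage $S$ in $\TT$ of a variable $c$ that has $v$ as a parent on $S$. We must show that the distribution of $X_c$ given its history is constant on $S$ under $L$. It is enough to compare points $y,y'\in S$ that differ in one coordinate, possibly the regime. By (E1) and the statement following \eqref{eq:parents}, either $y'\in S_c^+(y)$, and we are done, or that coordinate is some $a\in D\cap\pa_y(v)$ not adjacent to $c$.

In the second case, let $z$ be any point with the same history of $c$ as $y$. In $\GG_z$ we still have $a\to v\to c$ with $a$ not adjacent to $c$. By (E4), no stage $S_u(z)$ with $u\ge c$ fixes coordinate $a$. As $a\notin W$, the value of
\[
h(z)\prod_{u\ge c}\theta_{u,S_u(z)}(z_u)
\]
is unchanged when $z_a$ is replaced by $y'_a$. The required conditional distribution is obtained by summing this expression over the coordinates after $c$ and normalizing. It is therefore the same at $y$ and $y'$.
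\end{proof}

\begin{lemma}\label{lem:descend}
If $W$ is unobstructed at $x$, then \textup{(E1)--(E4)} hold at $x$. If in addition $v$ is eliminable, then $W$ is unobstructed in $\TT^-$ at the point obtained from $x$ by deleting $x_v$.
\end{lemma}

\begin{proof}
Conditions (E1) and (E2) follow from (G2), and (E3) follows from (G1). For (E4), suppose that $a$ has a child $b>c$. Then $b\in W$, and (G1) applied to $b\leftarrow a\to v\to c$ gives $c\to b$. Now (G2) applied to $a\to b$ makes $a$ adjacent to $c$, a contradiction.

The local DAG of $\TT^-$ is obtained from $\GG_x$ by adding all missing arrows from parents of $v$ to children of $v$, and deleting $v$. Regime sets and ancestor relations among the remaining vertices are unchanged. A trek in the new graph becomes a trek in $\GG_x$ when each added arrow is routed through $v\notin W$. So (G1) persists.

Condition (G2) persists at every $c$ that is not a child of $v$, because its parents are unchanged. The new parent set of $c_i$ is $\pa_x(v)\cup\{c_1,\ldots,c_{i-1}\}$. Any $d\in D$ in this set is a parent of $v$, and $v$ is an ancestor of $c_i\in W$. By (G2) for $d\to v$, we have $R_d(x)=R_v(x)=R_{c_i}(x)$, and $d$ is adjacent to the other parents of $v$. In the new graph $d$ is also adjacent to every $c_j$.
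\end{proof}

\subsection{The theorem and its corollaries}

\begin{proof}[Proof of Theorem~\ref{thm:graph}]
Consider the following procedure. If no variable lies outside $W$, accept. Otherwise, reject if the last such variable is not eliminable, and continue with $\TT^-$ if it is.

If the procedure accepts, then $W$ is a cut by repeated use of Lemma~\ref{lem:lift}. If $W$ is a cut, then it is unobstructed everywhere by Lemma~\ref{lem:necessary}. If it is unobstructed everywhere, then the procedure accepts by Lemma~\ref{lem:descend}. So the three statements are equivalent. The assertion about block-recursive models follows from Lemma~\ref{lem:chain}.

For the running time, note that each violation of (E1)--(E4) involves at most four variables. It can be found by inspecting the tuples of at most four stages that have a common point. Stages have a common point exactly when their regime sets do and their fixed coordinates do not conflict. Each new stage of $\TT^-$ is computed from a pair of intersecting stages, since
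\[
S^-_c(x)=S_v(x)\cap[x_{\pa_x(c)\cap W}].
\]
Elimination changes neither the stages of the remaining variables of $D$ nor the sets $\pa_x(c)\cap W$. Hence every stage created at any step is the intersection of an original stage with the condition that another original stage imposes on $W$. If $\TT$ has $\nu$ stages, then every tree encountered has at most $\nu+\nu^2$ stages. There are at most $p$ steps.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:hull}]
Start with $W=A$ and run the procedure above. If it rejects, it supplies a point at which one of (E1)--(E4) fails. Extend this point arbitrarily to $x\in\Omega$. By Lemma~\ref{lem:descend}, $W$ is obstructed at $x$ in $\TT$. We now find, by graph search in $\GG_x$, a vertex outside $W$ that belongs to every cut containing $W$.

If (G2) fails for an arrow $d\to c$, then it fails for every superset of $W$ omitting $d$, so $d$ is such a vertex. Otherwise (G1) fails for a trek between some $a$ and $b$. Take a shortest path from $a$ to $b$ in the skeleton restricted to the vertices of this trek. It is an induced path with nonempty interior in $D$. A collider on it would be an ancestor of $a$ or $b$. By (G2), its two nonadjacent parents on the path would lie in $W$, and so would be $a$ and $b$, contradicting acyclicity. So the path has no collider. If a superset of $W$ omitted a vertex of the path, a subpath would violate (G1). Thus any interior vertex will do.

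Add the vertex to $W$ and repeat. After at most $p$ additions we reach a cut contained in every cut that contains $A$. The last assertion follows from Lemma~\ref{lem:chain}: initial unions of blocks are cuts, and each nonempty proper cut is the first block of an equivalent two-block model.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:order}]
We use induction on $p$, the case $p=1$ being trivial. Let $v$ be last in $\pi$, and put $W=V\setminus\{v\}$. Under (1), $W$ is unobstructed everywhere by Theorem~\ref{thm:graph}. The same holds under (2). Indeed, all arrows out of $v$ are reversed in $\GG_x^\pi$, which gives (G2). Two neighbors of $v$ that are not both parents form a new collider at $v$, so they are adjacent, which gives (G1).

In either case $v$ is eliminable. Since $D=\{v\}$, equality holds in \eqref{eq:parents}. Thus $\TT^+=\TT$ and $\MM(\TT)=\MM(\TT^*)$. The local DAGs of $\TT^*$ arise by reversing all arrows out of $v$, and the regime sets are unchanged. By (E1)--(E3), this reverses only arrows whose ends have equal regime sets, and it neither creates nor destroys a v-structure. So we may replace $\TT$ by $\TT^*$ in both statements.

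Now $v$ is last in both orders, and each statement is equivalent to the corresponding statement for $\TT^-$. Induction gives their equivalence. Appending $v$ to the reordered $\TT^-$ gives the stated CStree, and by Lemma~\ref{lem:chain} it is the only model as in (1).
\end{proof}

\section{Proof for Section~\ref{sec:change}}

Write $\MM=\MM(\Delta)$. This set is connected, being a continuous image of a product of open simplices. It is closed in the set of laws, because it is defined by equalities of conditional probabilities. For every $x\in\Omega$ it contains laws with $Q(x)$ arbitrarily close to one: let every die favor the face containing $x$, if it has one.

\begin{lemma}\label{lem:die}
Suppose that $\Delta$ ends with a coin $(S;F_0,F_1)$, preceded by the level $\alpha$. Let $\tau$ be a cut with $\tau\not\le\alpha$, and put $\rho=\tau\wedge\alpha$. Then there are disjoint, possibly empty, events $N_0,N_1\subseteq\Omega\setminus S$ with the following properties, where $B_i=F_i\cup N_i$ and $B=B_0\cup B_1$.
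\begin{enumerate}
\item The coin $(B;B_0,B_1)$ extends $\rho$ and produces $\tau$.
\item The die $\delta=(B;N_0,F_0,F_1,N_1)$, with empty faces omitted, extends $\rho$.
\item Both $\rho$ and $\rho\delta$ are cuts, and $\{P_{\rho\delta|\rho}:P\in\MM\}$ is the set of kernels of $\delta$.
\end{enumerate}
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:meet}, $\rho$ is a cut. Fix $P\in\MM$, and for $Q\in\MM$ put $h_Q=Q_{\tau|\rho}/P_{\tau|\rho}$. Lemma~\ref{lem:chain} gives $h_QP\in\MM$.

\emph{Proof of (1).} The cells of $\alpha$ are the single points outside $S$ and certain pairs $\{a_0,a_1\}$ with $a_i\in F_i$. In any law of $\MM$, the ratio of the masses of $a_1$ and $a_0$ is the same for all pairs. Hence there is a number $\lambda_Q>0$, continuous in $Q$, such that
\begin{equation}\label{eq:lambda}
h_Q(a_1)=\lambda_Q\,h_Q(a_0)\qquad\text{for all pairs.}
\end{equation}
Form a directed graph on the cells of $\tau$, with an arrow from the cell of $a_0$ to the cell of $a_1$ for each pair. Its connected components correspond to the cells of $\rho$. Since $\tau\not\le\alpha$, some component has at least two vertices.

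Let $C$ be any such component. Applying \eqref{eq:lambda} along a spanning tree gives integers $e(A)$, independent of $Q$, such that $Q(A\mid C)$ is proportional to $P(A\mid C)\lambda_Q^{e(A)}$ over the vertices $A$ of $C$. Suppose that $A$ is neither the unique maximizer nor the unique minimizer of $e$. Then for every $\lambda>0$ some $A'\ne A$ has $\lambda^{e(A')}\ge\lambda^{e(A)}$, so $Q(A\mid C)$ is bounded away from one. This is impossible, since $Q$ can concentrate on a point of $A$.

Thus $C$ has exactly two vertices. Concentrating on each of them shows that $\lambda_Q$ takes arbitrarily small and large values, and so, by connectedness, every positive value. By \eqref{eq:lambda}, the graph then has no loops and no pair of opposite arrows. So each cell of $\rho$ that meets $S$ consists of two cells of $\tau$, one containing its points in $F_0$ and the other its points in $F_1$. Every other cell of $\rho$ is a cell of $\tau$. Let $B_i$ be the union of the cells of $\tau$ meeting $F_i$, and put $N_i=B_i\setminus F_i$. This proves (1).

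\emph{Proof of (2).} Let $C,C'\subseteq B$ be cells of $\rho$, and put $t=Q(B_1\mid C)$ and $t'=Q(B_1\mid C')$. By \eqref{eq:lambda}, the odds of $t$ and of $t'$ are both constant multiples of $\lambda_Q$. So there is a constant $\kappa$ with
\[
t(1-t')=\kappa\,t'(1-t)\qquad\text{for all }Q\in\MM.
\]
Keep $Q_\alpha$ fixed and vary the probability $\theta$ of the face $F_1$ of the last coin. Then $t=s\theta+u$, where $s=Q(S\mid C)>0$ and $u=Q(N_1\mid C)$ depend only on $Q_\alpha$. Likewise $t'=s'\theta+u'$. Comparing coefficients of $\theta^2$ gives $\kappa=1$. Hence $t=t'$ for all $\theta$, so $s=s'$ and $u=u'$.

The conditional probabilities of $N_0,F_0,F_1,N_1$ are therefore the same in all cells of $\rho$ inside $B$. By positivity, each of these events that is nonempty meets every such cell. This proves (2), and it shows that every $Q_{\rho\delta|\rho}$ is a kernel of $\delta$.

\emph{Proof of (3).} The events $B_i$ do not depend on $P$, which was arbitrary. So $\MM$ is closed under two operations:
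\begin{enumerate}
\item[(a)] replacing the parameter of the last coin by any $\theta\in(0,1)$;
\item[(b)] multiplying by any $\lambda>0$ on $B_1$ and rescaling each cell of $\rho$ to its previous mass.
\end{enumerate}
The second is the map $P\mapsto h_QP$ with $\lambda_Q=\lambda$. Neither operation changes $P_\rho$ or $P/P_{\rho\delta}$.

Applying (a) and then (b) multiplies the conditional probabilities of $(N_0,S,N_1)$ by $(1,\mu,\lambda)$, up to normalization, where $\mu=1-\theta+\lambda\theta$. For $\lambda\ne1$, this $\mu$ can be any number strictly between $1$ and $\lambda$. Doing this for $\lambda>1$ and then for $1/\lambda$ gives every multiplier $(1,\mu,1)$ with $1/\lambda<\mu<\lambda$. Compositions therefore give every positive multiplier $(1,\mu,\lambda)$. A final use of (a) divides the mass of $S$ arbitrarily between $F_0$ and $F_1$.

So the middle factor of $P=P_\rho\cdot P_{\rho\delta|\rho}\cdot(P/P_{\rho\delta})$ can be replaced by any kernel of $\delta$ without leaving $\MM$. The first factor can be replaced by any $Q_\rho$ with $Q\in\MM$, since $\rho$ is a cut. This proves (3).
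\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:moves}]
Moves and grouping preserve the set of laws. For the converse, by Lemma~\ref{lem:chain} it suffices to prove the following statement: \emph{for any chain of cuts of $\MM(\Delta)$, there are moves after which all members of the chain are levels.}

We use induction on $|\Omega|$. The dice up to a level $\beta$ form a stage sequence on the set of cells of $\beta$, whose laws are the marginals $P_\beta$. A cut of $\MM$ coarser than $\beta$ is a cut of this marginal model, and moves on the shorter sequence are moves on $\Delta$. So the induction hypothesis applies to chains of cuts coarser than $\beta$ whenever $\beta$ is a level other than the partition into points.

Discard the partition into points from the chain. If nothing remains, we are done. Otherwise let $\tau$ be the finest remaining member. It is enough to make $\tau$ a level, since induction then handles the others. After a resize, $\Delta$ ends with a coin $\gamma=(S;F_0,F_1)$, preceded by a level $\alpha$. If $\tau\le\alpha$, induction applies directly. Otherwise, use Lemma~\ref{lem:die} and put
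\[
\gamma_1=(B;S,N_0\cup N_1),\qquad \gamma_2=(N_0\cup N_1;N_0,N_1),
\]
omitting either coin if it has an empty face. The sequence $\gamma_1,\gamma_2,\gamma$ resizes to $\delta$. By Lemmas~\ref{lem:die}(3) and~\ref{lem:chain}, the partitions
\[
\rho\le\rho\gamma_1\le\rho\gamma_1\gamma_2
\]
are cuts, and the kernels of $\MM$ between them are those of $\gamma_1$ and $\gamma_2$. These partitions are coarser than $\alpha$. By induction, moves on the dice before $\gamma$ make all three levels.

The run of dice between two consecutive ones then has the same kernels as the coin $\gamma_i$. The parameters of a run are recovered continuously from its product kernel, as conditional probabilities. So the parameter space of this run is homeomorphic to an interval, and the run is a single coin. The faces of a coin can be read from any of its kernels with unequal probabilities, so that coin is $\gamma_i$.

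The event $S$ is a union of cells of $\rho\gamma_1\gamma_2$. We can therefore swap $\gamma$ backwards until it directly follows this level. Now resize $\gamma_1,\gamma_2,\gamma$ into $\delta$, and resize $\delta$ into a run that begins with $(B;B_0,B_1)$. By Lemma~\ref{lem:die}(1), the level after this coin is $\tau$.
\end{proof}

\end{document}
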